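# Infinitely Deep Narrow Neural Networks Realize Every Loss-Decreasing Learning Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Choi, Ryu and No (2022) found an initialization under which an infinitely deep ReLU network of fixed width trains like a kernel method. They left open whether such networks have any advantage over wide ones. We determine all continuous deterministic infinite-depth limits of gradient flow on the quadratic loss. A family of predictors, indexed by the training set and by time, is such a limit if and only if its initial predictor does not depend on the data and its training loss never increases. Width $\max\{d_{\rm in},d_{\rm out}+4\}$ suffices, and width $\max\{d_{\rm in},d_{\rm out}\}$ is necessary. With at most one more neuron per layer, gradient descent reproduces every efficiently computable such family with polynomial depth and polynomially many steps. Narrow networks can therefore follow the training of wide networks, and can learn functions that shallow networks of polynomial width cannot approximate. The results extend to convolutional networks with five channels. The initializations are designed for the given family and use weights of high precision.

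## 1. Introduction

Much of the theory of neural network training is organized around limits. At infinite width, one scaling gives the neural tangent kernel (NTK) dynamics (Jacot et al., 2018) and another gives the mean-field dynamics (Mei et al., 2018).

Lee et al. (2022) obtained a limit in the other direction. They fixed the width of a plain multilayer perceptron (MLP) at $d_{\rm in}+d_{\rm out}+1$, designed an initialization, and let the depth grow. Their limit is the gradient flow of a shallow random-feature kernel. As they point out, it shows no benefit of depth over width. This leads to a general question: *which training dynamics can a narrow network have at infinite depth?*

Two restrictions are immediate. The network knows nothing about the data at time zero, and gradient flow cannot increase the loss. We prove that there are no others.

### 1.1 Prior works

Deep narrow networks are universal approximators (Hanin & Sellke, 2017; Kidger & Lyons, 2020), and their minimum width is known in several settings (Park et al., 2021; Cai, 2023; Kim et al., 2024). Vardi et al. (2022) approximate the function computed by a wide network using a narrow one of polynomial size. These results concern representation only.

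For training, narrow linear networks can need exponential time under standard initialization (Shamir, 2019), unlike wide ones (Du & Hu, 2019). Kogler et al. (2026) study the stability of activations in narrow nonlinear networks at initialization. Yang et al. (2024) and Chizat (2025) derive feature-learning depth limits of residual networks within particular families of scalings.

The closest results show that gradient methods can emulate other algorithms. Finn & Levine (2018) approximate any learning algorithm with one gradient step, in a network whose width grows with the accuracy. Abbe & Sandon (2020) and Abbe et al. (2021) obtain polynomial-size emulations on networks with specially designed wiring and activations. These works use steps of finite size and control the final predictor. For gradient flow, Yarotsky (2024) constructs abstract two-parameter models that converge to most targets drawn from a given distribution. Bárta et al. (2012) show that an ODE with a strict Lyapunov function is a gradient system for a suitable metric. In our problem the metric is Euclidean, and one network must serve every dataset.

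We borrow several ideas:

- the register layout of Kidger & Lyons (2020) and Lee et al. (2022);
- extracting bits and packing them into one neuron (Bartlett et al., 1998; Telgarsky, 2016; Vardi et al., 2022);
- recovering samples from gradients (Finn & Levine, 2018; Abbe et al., 2021);
- a parameter that advances monotonically while another records the target (Yarotsky, 2024);
- the effect of ReLU rescaling on gradient descent (Neyshabur et al., 2015).

### 1.2 Contribution

Theorem 1 characterizes the infinite-depth limits of a narrow MLP. It prescribes the whole trajectory, including its speed and its values away from the training set. Every weight and bias is trained with the same learning rate. The width is optimal when $d_{\rm in}\ge d_{\rm out}+4$, and is at most that of Lee et al. when $d_{\rm in}\ge3$.

Theorem 2 gives polynomial bounds and covers gradient descent. Theorem 3 treats convolutional neural networks (CNNs). Section 5 derives the comparison between depth and width.

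The main difficulty is that a gradient flow can collect information only while it descends. The network must identify the training set before its predictions have visibly changed. It must then traverse a path chosen for that set, at a prescribed speed, without stopping at a ReLU kink.

## 2. Preliminaries and notation

Write $d=d_{\rm in}$, $k=d_{\rm out}$ and $\sigma(a)=\max\{a,0\}$. The Euclidean norm is $|\cdot|$, and $e_1,\dots,e_k$ is the standard basis of $\mathbb R^k$.

A *dataset* is a set $D=\{(x_i,y_i)\}_{i=1}^N\subset\mathbb R^d\times\mathbb R^k$ with $N\ge2$ and distinct inputs. Regard $y$ as a function on these inputs, and put

$$\langle f,g\rangle_D=\frac1N\sum_i f(x_i)^\top g(x_i),\qquad \mathcal L_D(f)=\tfrac12\|y-f\|_D^2 .$$

**Gradient flow.** A *backpropagation Jacobian* of a ReLU network $f_\theta(x)$ is a matrix given by the chain rule, with $\sigma'(0)$ replaced at each neuron by any number in $[0,1]$. A *gradient flow* with learning rate $\eta$ is an absolutely continuous curve satisfying

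$$\dot\theta=\frac\eta N\sum_i J_i^\top\big(y_i-f_\theta(x_i)\big)\tag{1}$$

almost everywhere, where $J_i$ is a convex combination of backpropagation Jacobians at $(\theta(t),x_i)$. This covers Clarke's subgradient flow and every fixed convention $\sigma'(0)\in[0,1]$. Our results hold for all solutions.

If $z$ is absolutely continuous, then $\dot z=0$ almost everywhere on $\{z=0\}$. The chain rule along a curve is therefore valid for every choice of $J_i$, and

$$\frac{d}{dt}\mathcal L_D(f_{\theta(t)})=-|\dot\theta|^2/\eta.\tag{2}$$

The right side of (1) is upper semicontinuous with nonempty compact convex values, so local solutions exist (Aubin & Cellina, 1984, Chapter 2). By (2), they extend to all times.

*Gradient descent with time step $\tau$* is the Euler scheme for (1), interpolated linearly. Its step size is $\eta\tau$.

**Learning rules.** A *learning rule* assigns a vector $g^D_t(x)\in\mathbb R^k$ to every dataset $D$, time $t\ge0$ and input $x\in\mathbb R^d$, continuously in $(D,t,x)$ for each $N$. We consider two conditions.

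- **(C1)** The function $g_0^D$ does not depend on $D$.
- **(C2)** For every $D$, the function $t\mapsto\mathcal L_D(g^D_t)$ is nonincreasing.

## 3. Training limits of infinitely deep MLP

Let $f_\theta^L$ be a fully connected network with $L-1$ hidden ReLU layers of width $m$ and an affine output layer. It has no skip connections.

A learning rule $g$ is an *infinite-depth limit at width $m$* if there are random initializations $\theta_L(0)$ and learning rates $\eta_L$, independent of the data, with the following property. For every $D$, $x$, $T$ and $\varepsilon>0$, on an event whose probability tends to one as $L\to\infty$, every gradient flow satisfies

$$\sup_{t\le T}\big|f^L_{\theta_L(t)}(x)-g_t^D(x)\big|\le\varepsilon .$$

As in Lee et al. (2022), convergence is in probability, pointwise in the input, and uniform on bounded time intervals.

### 3.1 Initialization

The first layers convert $x$ into a binary code $q$. We distinguish some biases: a *clock* $s$ and *sensors* $u_j$. A rescaling of the neurons makes the motion of all other parameters negligible. As a function of the distinguished biases, the network computes

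$$F(q;s,u)=G(q)+se_1+\omega^8\sum_j\phi_j(q)\,\operatorname{ramp}\big(|s|+u_j-p_j\delta\big)+\sum_{l\ge1}w_l(q,\hat u)\,\sigma\big(|s|-3\delta-lh^3\big).\tag{3}$$

Here $G$ approximates $g_0$, the numbers $\delta,h,\omega$ are small, $p_j\in\{1,2\}$, and $\operatorname{ramp}(a)=\sigma(a)-\sigma(a-\omega^4)$. The $\phi_j$ are fixed test functions. The vector $\hat u$ is a rounding of $u$, and the coefficients $w_l$ are computed inside the network. Appendix B.1 gives the full definition.

### 3.2 Convergence in infinite-depth limit

**Theorem 1 (Classification of limits).** *Let $m\ge\max\{d,k+4\}$. A learning rule is an infinite-depth limit at width $m$ if and only if it satisfies (C1) and (C2). If $m<\max\{d,k\}$, some rule satisfying both conditions is not a limit.*

For the quantitative version, fix integers $T\ge1$ and $n\ge\max\{d,k,T\}$, an accuracy $\varepsilon\in[1/n,1]$, and a label precision $\lambda\in[2^{-n},1/n]$. Let $\mathcal X\subset[-n,n]^d$. Let $\mathcal D$ be a nonempty family of datasets with at most $n$ points. Their inputs lie in $\mathcal X$ and are $2^{-n}$-separated in the maximum norm, and their labels have norm at most $n$.

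A *description* of $(D,t,x)$ consists of the examples in any order, the point $x$, and a time in $\frac1n\mathbb Z\cap[0,T]$ within $1/n$ of $t$. Coordinates are given as multiples of $2^{-n}$, accurate to $2^{-n}$ for inputs and to $\lambda$ for labels.

**Theorem 2 (Polynomial depth and training time).** *There is an absolute constant $K$ such that the following holds for $n\ge K$. Let $g$ be defined on $\mathcal D\times[0,T]\times\mathcal X$, not necessarily continuously, and satisfy $|g|\le n$, (C1) and (C2). Suppose a Boolean circuit of size $S$ maps every description of every $(D,t,x)$ to a vector within $\varepsilon$ of $g_t^D(x)$.*

*Then there are an MLP of width $\max\{d+1,k+4\}$ and depth at most $(nS)^K$, a random initialization, and a learning rate $\eta$ with this property. For each $D\in\mathcal D$ and $x\in\mathcal X$, with probability at least $1-1/n$,*

$$\sup_{t\le T}\big|f_{\theta(t)}(x)-g^D_t(x)\big|\le K\sqrt N\,\varepsilon$$

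*for every gradient flow and every run of gradient descent with time step $\tau\le\lambda^K$. The initial weights and $1/\eta$ have magnitude at most $2^{(nS)^K}$.*

*If the bounds on depth and magnitude are dropped, width $\max\{d,k+4\}$ suffices.*

For $\lambda=1/n$, gradient descent needs only $Tn^K$ steps.

**Remark.** The assumption $N\ge2$ cannot simply be dropped. With one scalar observation, (1) reads $\dot\theta=\eta(y_1-f_\theta(x_1))J_1^\top$. Starting from $f_\theta(x_1)\approx0$, the labels $1$ and $2$ give the same orbits until $f_\theta(x_1)=1/2$. Hence no limit can have both $g_t(x_1)=y_1(1-e^{-t})$ and $g_t(x')=y_1g_t(x_1)$ at a test point $x'$.

### 3.3 Proof outline

Training has two phases.

During the *reading phase*, $|s|\le3\delta$ and the last sum in (3) vanishes. The clock moves at a speed equal to the mean residual in the first coordinate. Each sensor moves only while the clock crosses its ramp, so its displacement measures a residual correlation divided by the clock speed. The sensors therefore see only the direction of the residual vector. We measure this direction at two clock positions, $\delta$ and $2\delta$, and recover its length by triangulation. With suitable $\phi_j$, the readings determine the dataset.

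During the *replay phase*, $\hat u$ is constant, and (3) is a curve of predictors selected for the dataset. Condition (C2) lets us approximate $t\mapsto g_t^D$ by a polygon along which the loss strictly decreases. If an edge should take time $h$ and lowers the loss by $\Delta$, we give it clock length $\sqrt{h\Delta}$. Gradient flow then crosses it in time approximately $h$.

We finally split each corner of the polygon into many small kinks. At a large kink, different samples could use different one-sided derivatives and stop the flow.

## 4. Training limits of infinitely deep CNN

Consider images $x\in\mathbb R^{d_0\times d_0}$ and scalar labels. We use the architecture of Lee et al. (2022): $3\times3$ convolutions with stride one and zero padding, ReLU activations, a final one-channel convolution, and global average pooling. We take five hidden channels in place of their three.

### 4.1 Initialization

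The first layers encode the whole image and copy its code to every pixel. The remaining layers compute (3) at each pixel, using filters initialized to zero away from the center.

### 4.2 Convergence in infinite-depth limit

**Theorem 3.** *For every image size, a learning rule is an infinite-depth limit of the five-channel CNN if and only if it satisfies (C1) and (C2). Theorem 2 also holds for this CNN, with $d=d_0^2$ and $k=1$.*

## 5. Depth versus width

**Corollary 4 (Narrow networks follow wide ones).** *Each of the following is an infinite-depth limit at width $\max\{d,k+4\}$:*

1. *Gradient flow, from fixed initial weights, of any model that is jointly continuous in the weights and input, together with its first two weight derivatives.*
2. *Kernel gradient flow from zero, for any continuous positive semidefinite kernel.*
3. *The rule $(1-e^{-t})f_D$, for any choice of interpolants $f_D(x)$ continuous in $(D,x)$.*

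The first item includes smooth networks of every width, in every feature-learning regime. The third shows that the architecture and the optimizer alone impose no preference among interpolants.

Theorem 2 also makes such simulations efficient. Suppose inputs and labels lie on a grid of mesh $1/R$. Consider a deterministic program that trains any model for $R$ steps from a fixed start. Assume that the training loss never increases, that predictions change by at most $\varepsilon$ per step, and that $d,k,N,1/\varepsilon$ and all magnitudes are at most $R$. Take $T=1$, $n=\max\{4R,K\}$ and $\lambda=1/n$, and let $g_t$ be the predictor after $\lfloor tR\rfloor$ steps. A description determines the data exactly and the step number up to one. So the required depth is polynomial in $R$ and in the program's running time.

Shallow networks cannot simulate narrow ones in return. For $I\subset\{1,\dots,b\}$ with $b\in I$, define $W_I(x)=(-1)^{\sum_{i\in I}x_{(i)}}$, where $x_{(i)}$ is the $i$th binary digit of $x\in[0,1)$.

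**Corollary 5 (A benefit of depth attained by training).** *For large $b$, there is an MLP of width $5$ and depth $\operatorname{poly}(b)$, with an initialization independent of $I$, that learns every $W_I$. After $\operatorname{poly}(b)$ gradient descent steps on $2b$ uniform samples, its expected classification error under the uniform distribution is at most $1/b$.*

*In contrast, every ReLU network with $\ell$ hidden layers of width $m$ and $(m+1)^\ell\le2^{b-3}$ has error at least $1/4$, whatever its weights.*

Malach et al. (2021) rule out learning of this kind under regularity assumptions on the initialization. Corollary 5 shows that some such assumption is necessary, even at constant width.

## 6. Conclusion

For the quadratic loss, a common starting point and a nonincreasing loss characterize the continuous deterministic limits of deep narrow ReLU networks. Depth can replace width throughout training, with polynomial overhead for efficiently computable rules, and it can give an exponential advantage.

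This addresses the second limitation noted by Lee et al. (2022). It does not address their first, the distance from practical initializations. Ours have exponential dynamic range, and training is analyzed in exact arithmetic. The limits attainable with low-precision weights, and the exact minimum width when $d<k+4$, remain open.

## A. Preliminaries

### A.1 Programs

A *program* acts on a vector $z$ of real registers. An instruction has the form

$$z\leftarrow Az+b+v\,\sigma(a^\top z+c).$$

A *load* sets one register to a parameter $\psi_i$. Each parameter is loaded once, and never in the first layer.

A program with $m-1$ registers is an MLP of width $m$, with one layer per instruction or load. Each register is carried by a neuron $\sigma(z_i+B)$, and the remaining neuron computes $\sigma(a^\top z+c)$. Inputs and parameters range over bounded sets, and we choose $B$ so that all carrying neurons have preactivation at least $1$. A load is a carrying neuron with zero incoming weights and bias $B+\psi_i$. Idle registers and identity instructions increase the width and depth at will.

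Write $F(x;\psi)$ for the output. A *$\gamma$-derivative* of $F$ with respect to $\psi$ is obtained by the chain rule, allowing any value in $[0,1]$ for $\sigma'$ at neurons whose preactivation has modulus at most $\gamma$.

### A.2 Rescaling

**Lemma 6.** *Fix a program, initial values $\psi(0)$ inside a compact box $\mathfrak B$, and $n,T,\gamma>0$. There are an initialization of the corresponding MLP and a learning rate with the following property. For all data with inputs in $[-n,n]^d$ and labels of norm at most $n$, every gradient flow determines a curve $\psi(t)$ such that, until time $T$ or until $\psi$ leaves $\mathfrak B$,*

$$\sup_{x\in[-n,n]^d}|f_{\theta(t)}(x)-F(x;\psi(t))|\le\gamma,\qquad \big|\dot\psi_i-\langle y-F,\partial_{\psi_i}F\rangle_D\big|\le\gamma .$$

*At each training input, $\partial_\psi F$ is a convex combination of $\gamma$-derivatives. The same holds for gradient descent, with the inner product evaluated at the most recent iterate.*

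*Proof.* Give each loaded neuron the scale $C^{-2}$, each other hidden neuron the scale $C^{-1}$, and the inputs and outputs the scale $1$. Multiply each bias by the scale of its neuron. Multiply each weight by the scale of its target divided by the scale of its source. By homogeneity, this linear change of parameters preserves the output and the signs of all preactivations.

Set $\eta=C^{-4}$. A parameter multiplied by $c$ has learning rate $\eta/c^2$ in the original coordinates. The loaded biases have $c=C^{-2}$, and so have rate $1$. Every other parameter has $c\ge C^{-1}$, and so has rate at most $C^{-2}$.

Work in the original coordinates, on the compact set where $\psi\in\mathfrak B$ and the other parameters are within $1$ of their initial values. On this set, all gradients are bounded by some $\Lambda$ independent of $C$. Enlarging $\Lambda$, we may assume that the outputs, the preactivations, and the Jacobians for any fixed choice of the values of $\sigma'$ are $\Lambda$-Lipschitz in the parameters.

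The other parameters thus move by at most $\Lambda T/C^2$. For large $C$, this changes each preactivation by less than $\gamma$, so the values of $\sigma'$ actually used are allowed in a $\gamma$-derivative. It also changes the outputs and the $\psi$-gradient by at most $\gamma$. ∎

The constant $\Lambda$ is at most exponential in a polynomial of the network size and the logarithms of the given bounds. We may take $C$ polynomial in $\Lambda,n,T,1/\gamma$. In particular, one $C$ works for all outcomes of a bounded random choice of program.

### A.3 Computing with bits

To *digitize* a register $a\in[0,1]$ with $b$ bits, repeat the following $b$ times. Add a prescribed multiple of

$$\operatorname{step}(a)=\frac{\sigma(a-\frac12+2\gamma)-\sigma(a-\frac12-2\gamma)}{4\gamma}$$

to another register, and then replace $a$ by $|2a-1|$. This takes $3b$ instructions. Call $a$ *legible* if its distance from $2^{-b}\mathbb Z$ is at least $4\gamma$.

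**Lemma 7.** *The $b$ values of $\operatorname{step}$ always lie in $[0,1]$. If $a$ is legible, they are bits whose $\gamma$-derivatives vanish. This bit string and $\lfloor2^ba\rfloor$ determine each other in polynomial time.*

*Proof.* The fold sends the grid of mesh $2^{-b}$ to the grid of mesh $2^{1-b}$ and doubles the distance to it. So $|a-\frac12|\ge4\gamma$ in every round. The two preactivations then have the same sign and modulus at least $2\gamma$, which gives the values and the derivatives. Each bit selects an inverse branch of the fold, so the string identifies the dyadic interval containing $a$. ∎

Suppose a register `mem` holds a $b$-bit integer plus a number in $[0,\frac14]$, and $\gamma<\frac14$. Then

$$\operatorname{top}=4\sigma\big(\mathtt{mem}-2^{b-1}+\tfrac12\big)-4\sigma\big(\mathtt{mem}-2^{b-1}+\tfrac14\big)$$

is the leading bit. Its $\gamma$-derivatives vanish, since the two preactivations have the same sign and modulus at least $\frac14$. For arbitrary real contents of `mem`, we still have $\operatorname{top}\in[0,1]$.

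To *pop*, write $\operatorname{top}$ into a register `tmp`, subtract $2^{b-1}\mathtt{tmp}$ from `mem`, and decrease $b$ by one.

**Lemma 8.** *Using only `mem` and `tmp`, a program of polynomial length replaces a bit string stored as an integer in `mem` by its image under a given Boolean circuit.*

*Proof.* Increasing $b$ prepends zeros. The update $\mathtt{mem}\leftarrow2\,\mathtt{mem}-(2^b-1)\operatorname{top}$, carried out through `tmp`, rotates the string. Thus any bit can be brought to the top, and it or its negation can be added at any other position. Adding two bits to a fresh two-bit field leaves their conjunction in the higher position. This evaluates the gates one at a time. Finally, copy the outputs to fresh positions, rotate, and pop everything else. ∎

## B. Proof of Theorem 2

Let $K_0$ be a large absolute integer, and let $\omega$ be the largest power of two not exceeding $\lambda^{K_0}$. Put

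$$\mu=n^{-4},\qquad\delta=n^{-5},\qquad h=n^{-K_0},\qquad\gamma=2^{-3n^2}\omega^{16}.$$

Then $\omega\le h$. We choose $K$ after $K_0$, large enough that $\tau\le\omega^{16}$.

The notation $O(\cdot)$ hides absolute constants. We write $X=O^*(Y)$ if $|X|\le n^cY$ for an absolute constant $c$ **independent of $K_0$**. Thus $O^*(h)$ and $O^*(\omega)$ can be made smaller than any fixed power of $1/n$.

### B.1 The network

**Input code.** Draw $\zeta$ uniformly from $[0,2^{-2n}]$, and put $\tilde x_c=\frac12+\frac{x_c}{4n}+\zeta$ for each coordinate $c$. Start with $I_0=0$. For $c=1,\dots,d$, digitize

$$2^{-2n(c-1)}(I_{c-1}+\tilde x_c)$$

with $2nc$ bits, and read these bits as an integer $I_c$. For $c<d$, accumulate $I_c$ directly in the register holding $\tilde x_{c+1}$. Accumulate $q=I_d$ in a free register `mem`.

Call $x$ *legible* if every $\tilde x_c$ is at distance at least $4\gamma2^{2nd}$ from $2^{-2n}\mathbb Z$. Then all these digitizations are legible. The code $q(x)$ determines each coordinate of $x$ to within $4n2^{-2n}<2^{-n-1}$, in polynomial time. It therefore supplies the part of a description that concerns $x$. Distinct legible training inputs have distinct codes $q^i=q(x_i)$.

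**Initial predictor.** Draw a uniform $\mathbb F_2$-linear map $H$ from codes to strings of $\lceil4\log_2n\rceil$ bits, which we call *buckets*. For each bucket $\beta$, independently draw $\xi_\beta$ uniformly from $2^{-n}\mathbb Z\cap[0,1/n]$.

Clip all output coordinates of the given circuit to $[-2n,2n]$. Let $G(q)$ be its output for one fixed dataset in $\mathcal D$, time $0$ and the point coded by $q$, plus $\xi_{Hq}e_1$. By (C1), every legible $x\in\mathcal X$ satisfies

$$|G(q(x))-g_0(x)|\le2\varepsilon.\tag{4}$$

**Sensors.** There is a sensor for each index $j=(p,\beta,\nu,c)$, where $p=p_j\in\{1,2\}$, $\beta$ is a bucket, $0\le\nu\le2nd$, and $1\le c\le k$. Their number is $O^*(1)$. Let $q_\nu$ be the $\nu$th bit of $q$, with $q_0=1$, and set

$$\chi_j(q)=q_\nu\mathbf 1\{Hq=\beta\},\qquad\phi_j(q)=\chi_j(q)e_c .$$

Initialize $s(0)=0$, and draw the $u_j(0)$ independently and uniformly from $[0,\omega^{14}]$. Write $\hat u_j=\omega^{14}\lfloor\omega^{-14}u_j\rfloor$. Call $u$ *legible* if each coordinate is at distance at least $4\gamma$ from $\omega^{14}\mathbb Z$.

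**The program.** Section B.4 specifies a number $M=O^*(1)$, $M\ge2$, and a circuit of size $\operatorname{poly}(n,S)$ that computes dyadic vectors $w_l(q,\hat u)$ for $1\le l\le M/h^3$. After encoding, we use $k$ output registers `out`, initially zero, and three registers `mem`, `clk`, `tmp`.

1. By Lemma 8, replace $q$ in `mem` by the digits of $G(q)$, followed by all the $\chi_j(q)$, followed by $q$. Pop the digits of $G(q)$, adding their signed place values to `out`.
2. Load $s$ into `clk`. Add $se_1$ to `out`, and replace `clk` by its absolute value.
3. For each sensor $j$ in turn:
   - Subtract $M(1-\operatorname{top})$ from `clk`, and load $u_j$ into `tmp`.
   - Add $\omega^8\operatorname{ramp}(\mathtt{clk}+\mathtt{tmp}-p\delta)e_c$ to `out`.
   - Digitize $\frac12+\mathtt{tmp}$ with $14\log_2(1/\omega)$ bits, adding them to `mem` in the next unused places among $2^{-3},2^{-4},\dots$.
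   - Add $M(1-\operatorname{top})$ back to `clk`, and pop.
4. Multiply `mem` by the power of two that moves all used places into the integer part. By Lemma 8, compute the digits of the positive and negative parts of all coordinates of all the $w_l(q,\hat u)$.
5. Pop these digits one at a time. For a digit of $w_l$, add its signed place value times
$$\sigma\big(\mathtt{clk}-3\delta-lh^3-M(1-\mathtt{tmp})\big)$$
to the corresponding output register.

The program has $\max\{d,k+3\}$ registers, length $\operatorname{poly}(n,S)$, and coefficients at most $2^{\operatorname{poly}(n,S)}$. Pad it to a deterministic length, and apply Lemma 6 with

$$\mathfrak B=\{|s|\le M/2,\ \max_j|u_j|\le1/2\}.$$

This gives the stated width, depth and magnitudes.

**Lemma 9.** *Let $x$ be legible and $(s,u)\in\mathfrak B$. Suppose that $|s|\le3\delta$ or that $u$ is legible. Then the program computes (3), with the last sum absent when $|s|\le3\delta$. Its $\gamma$-derivatives satisfy:*

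1. *$\partial_{u_j}F=\alpha\,\omega^8\phi_j(q)$ with $|\alpha|\le1$. Here $\alpha=1$ if $|s|+u_j-p_j\delta\in(\gamma,\omega^4-\gamma)$, and $\alpha=0$ if this number lies outside $[-\gamma,\omega^4+\gamma]$.*
2. *If $|s|\le3\delta$, then $\partial_sF=e_1+O^*(\omega^8)$. Otherwise,*
$$\partial_sF=e_1+\operatorname{sign}(s)\sum_{3\delta+lh^3\le|s|}w_l+O^*(\omega^8)+O\big(\max_l|w_l|\big).$$

*Proof.* Throughout step 3, the fractional part of `mem` lies in $[0,\frac14]$, even if $u$ is not legible. So $\operatorname{top}=\chi_j(q)$, with zero derivative. When $\chi_j(q)=0$, both ramp preactivations are below $-\gamma$. This gives the third term of (3) and the derivative in item 1.

If $|s|\le3\delta$, every preactivation displayed in step 5 is at most $-h^3<-\gamma$, because $\mathtt{tmp}\in[0,1]$. Step 5 then contributes neither a value nor a derivative, whatever step 4 computed.

If $u$ is legible, Lemmas 7 and 8 show that all digits are correct and have zero derivatives. A zero digit switches its neuron off. A digit equal to one contributes its share of the last sum in (3). At most one of the points $3\delta+lh^3$ is within $\gamma$ of $|s|$. The neurons at that point change each coordinate of $\partial_sF$ by at most the modulus of the corresponding coordinate of $w_l$. ∎

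These estimates are preserved by convex combinations.

### B.2 The reading phase

Fix $D\in\mathcal D$ and $x\in\mathcal X$. Define

$$r_i=y_i-G(q^i),\qquad\bar r=\frac1N\sum_ir_{i,1},\qquad\varsigma=\operatorname{sign}\bar r,\qquad A_j=\frac{\langle r-\varsigma p_j\delta e_1,\phi_j\rangle_D}{|\bar r|-p_j\delta}.$$

**Lemma 10.** *With probability at least $1-1/n$, all of the following hold.*

- **(E1)** *The training inputs and $x$ are legible.*
- **(E2)** *The buckets $Hq^i$ are distinct.*
- **(E3)** *The numbers $|\bar r|$, $|r_{1,1}-r_{2,1}|$ and all $|r_{i,1}|$ are at least $\mu$.*
- **(E4)** *Each $u_j(0)+\omega^{12}A_j$ is at distance at least $\omega^{15}$ from $\omega^{14}\mathbb Z$.*

*Proof.* By a union bound, (E1) fails with probability at most $8n(n+1)\gamma2^{2n(d+1)}\le n^{-2}$. Two distinct codes collide with probability at most $n^{-4}$, so (E2) then fails with probability at most $n^{-2}$.

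Given (E1) and (E2), the $\xi_{Hq^i}$ are independent. Each lies in a given interval of length $\ell$ with probability at most $n\ell+n2^{-n}$. Conditionally on the others, each condition in (E3) excludes an interval for one of them. Its length is $2N\mu$ for the first condition and $2\mu$ for the remaining $N+1$. The total probability is $O(n^{-2})$.

Finally, $A_j$ is independent of $u(0)$. So (E4) fails with probability at most $2\omega$ per sensor. ∎

Assume these events from now on. By (4), $|r_i|\le3n$. Consider any gradient flow or any run of gradient descent.

**Lemma 11.** *The clock first reaches $|s|=3\delta$ at a time $t_0\le6/n$. At that time $s=3\varsigma\delta$ and*

$$u_j=u_j(0)+\omega^{12}A_j+O^*(\omega^{16}).\tag{5}$$

*Proof.* While $t\le1$, $|s|\le3\delta$ and $\max_j|u_j|\le\frac12$, Lemmas 6 and 9 give

$$y-F=r-se_1+O^*(\omega^8),\qquad\dot s=\bar r-s+O^*(\omega^8),\qquad\dot u_j=O^*(\omega^8).$$

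This includes gradient descent, since one step changes $(s,u)$ by only $O^*(\omega^{16})$. Hence $u_j=O^*(\omega^8)$, and $a=\varsigma s$ increases at speed at least $\mu/2$. It reaches $3\delta$ by time $6\delta/\mu=6/n$.

Use $a$ as the independent variable. Remove from $[0,3\delta]$ neighborhoods of radius $O^*(\omega^8)$ of the two endpoints of $[p_j\delta,p_j\delta+\omega^4]$. By Lemma 9:

- on the remaining part of that interval, $du_j/da=\omega^8(A_j+O^*(\omega^4))+O^*(\gamma)$;
- on the remaining part of its complement, $du_j/da=O^*(\gamma)$;
- on the removed neighborhoods, $du_j/da=O^*(\omega^8)$.

Integration gives (5). ∎

By (E4), every $u$ satisfying (5) is legible. All such $u$ have the same rounding $\hat u$, and

$$|\omega^{-12}\hat u_j-A_j|\le\omega^2.\tag{6}$$

### B.3 Recovering the dataset

**Lemma 12.** *From $\hat u$, one can compute $N$, $\varsigma$, the codes $q^i$, and rational vectors $\hat y_i$ with $|\hat y_i-y_i|\le\omega$, in time $\operatorname{poly}(n,S)$.*

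*Proof.* If the bucket $\beta$ contains no training point, then $A_{(p,\beta,\nu,c)}=0$. If $\beta=Hq^i$, then

$$A_{(p,\beta,\nu,c)}=q^i_\nu\,(Y^p_i)_c,\qquad\text{where }\ Y_i^p=\frac{r_i-\varsigma p\delta e_1}{N(|\bar r|-p\delta)} .$$

By (E3), $|(Y_i^p)_1|\ge\mu/(6n^2)$. Thresholding the readings with $c=1$ therefore finds the occupied buckets and all bits of their codes. The readings with $\nu=0$ give the $Y_i^p$.

Let $\Delta_p=\max_i(Y_i^p)_1-\min_i(Y_i^p)_1$. The product $\Delta_pN(|\bar r|-p\delta)$ does not depend on $p$, and is at least $\mu$ by (E3). Consequently,

$$\varsigma=\sum_i(Y^1_i)_1,\qquad|\bar r|=2\delta+\frac{\delta\Delta_1}{\Delta_2-\Delta_1},\qquad y_i=G(q^i)+\varsigma\delta e_1+N(|\bar r|-\delta)Y_i^1 .$$

All quantities here are $O^*(1)$, and

$$\Delta_2-\Delta_1=\frac{\delta\Delta_1}{|\bar r|-2\delta}\ge\frac{\delta\mu}{9n^3}.$$

Substituting the readings (6) thus determines the sign $\varsigma$ exactly, and each $y_i$ with error $O^*(\omega^2)\le\omega$. ∎

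Since $\omega\le\lambda/2$, rounding these data gives a valid description of $D$.

### B.4 Constructing the path

Write $g=g^D$, and extend it by $g_t=g_T$ for $t>T$. Two times within $1/n$ of each other can be described by the same grid time. Hence, on $\mathcal X$,

$$|g_t-g_{t'}|\le2\varepsilon\qquad\text{if }|t-t'|\le1/n.\tag{7}$$

In the rest of Appendix B, $j$ indexes the times $jh\in[0,T+1]$.

**Lemma 13.** *The recovered data determine knots $a_0=3\delta$, $a_{j+1}=a_j+hv_j$, and a path $\Gamma(a,q)$ with the following properties.*

1. *The numbers $v_j>0$ and $1/v_j$ are $O^*(1)$.*
2. *The map $a\mapsto\Gamma(a,q)$ is $O^*(1)$-Lipschitz. It equals $G(q)+\varsigma ae_1$ for $a\le a_0$, is affine between knots, and is constant after the last knot.*
3. *For every legible $x'\in\mathcal X$, $\ |\Gamma(a_j,q(x'))-g_{jh}(x')|=O(\sqrt N\varepsilon)$.*
4. *Put $v(a)=v_j$ on $[a_j,a_{j+1})$ and $v(a)=|\bar r|-a$ on $[0,a_0)$. For almost every $a\ge0$ before the last knot,*
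$$\langle y-\Gamma(a),\partial_a\Gamma(a)\rangle_D=v(a)+O^*(h).$$

*Moreover, $\Gamma(a,q)$ is computable to inverse-polynomial accuracy in time $\operatorname{poly}(n,S)$.*

*Proof.* **An approximate path.** Put $\hat g_0(q)=G(q)+3\varsigma\delta e_1$. At each positive grid time up to $T$, let $\hat g_t(q)$ be the output of the given circuit on the recovered data. Interpolate linearly, and extend as a constant after $T$. This function is bounded by $O^*(1)$ and is $O^*(1)$-Lipschitz in $t$. By the hypothesis on the circuit, (4) and (7),

$$|\hat g_t(q(x'))-g_t(x')|\le5\varepsilon\tag{8}$$

for all legible $x'\in\mathcal X$.

Let $z(t)=(\hat y_i-\hat g_t(q^i))_{i\le N}$. Then $\|z(t)-(y-g_t)\|_D\le6\varepsilon$, and $\|z(0)\|_D\ge|\bar r|-3\delta-\omega\ge\mu/2$.

Set $z_j=z(jh)$ as long as these vectors have norm at least $\mu/2$. From the first index where this fails, repeat the preceding vector. From that index on, both $z_j$ and $y-g_{jh}$ have norm $O(\varepsilon)$, the latter by (C2). Thus, for all $j$,

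$$\mu/2\le\|z_j\|_D\le4n,\qquad\|z_{j+1}-z_j\|_D=O^*(h),\qquad\|z_j-(y-g_{jh})\|_D=O(\varepsilon).$$

**Making the loss strictly decreasing.** Define

$$\rho_j=\Big(1-\frac{jh}{n^3}\Big)\min_{j'\le j}\|z_{j'}\|_D,\qquad\tilde z_j=\rho_j\frac{z_j}{\|z_j\|_D},\qquad v_j=\sqrt{\frac{\rho_j^2-\rho_{j+1}^2}{2h}} .$$

By (C2), the minimum is within $O(\varepsilon)$ of $\|z_j\|_D$. The first factor changes it by at most $8/n$. Hence $\|\tilde z_j-z(jh)\|_D=O(\varepsilon)$.

Since $\|z_j\|_D\ge\mu/2$, we also have $\|\tilde z_{j+1}-\tilde z_j\|_D=O^*(h)$, and so $v_j=O^*(1)$. Finally, $\rho_j\ge\mu/4$ and $\rho_j-\rho_{j+1}\ge h\mu/(2n^3)$ give $v_j^2\ge\mu^2/(8n^3)$. This proves item 1.

**The polygon.** Set $\Gamma(a_j,q^i)=\hat y_i-(\tilde z_j)_i$ at the training codes, and $\Gamma(a_j,q)=\hat g_{jh}(q)$ at all other codes. Extend as in item 2, which is consistent at $a_0$ because $\tilde z_0=z(0)$. Consecutive vertices differ by $O^*(h)$, so item 1 gives the Lipschitz bound.

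At a training code, the vertex differs from $\hat g_{jh}$ by at most $\sqrt N\|\tilde z_j-z(jh)\|_D$. With (8), this proves item 3.

On the $j$th edge, at the training codes,

$$\partial_a\Gamma=\frac{\tilde z_j-\tilde z_{j+1}}{hv_j},\qquad y-\Gamma=\frac{\tilde z_j+\tilde z_{j+1}}2+O^*(h).$$

Their inner product is $(\rho_j^2-\rho_{j+1}^2)/(2hv_j)+O^*(h)=v_j+O^*(h)$. On $[0,a_0)$ it equals $|\bar r|-a$. This proves item 4.

The stopping index is found by exact rational comparisons. The remaining operations are arithmetic, minima and square roots, on polynomially bounded quantities with inverse-polynomial lower bounds on all denominators and radicands. This gives the running time. ∎

We can now complete the definition of the network. Let $M\ge2$ be a fixed power of $n$ exceeding twice the $O^*(1)$ bound on the last knot. That bound does not involve $M$. Define the averaged slope

$$V(a,q)=\frac{\Gamma(a,q)-\Gamma(a-h^2,q)}{h^2},$$

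which is $O^*(h^{-2})$-Lipschitz in $a$.

Let $V_0=\varsigma e_1=V(a_0,q)$. For $l\ge1$, let $V_l$ be a dyadic approximation of $V(a_0+lh^3,q)$ with error at most $h$, and put

$$w_l(q,\hat u)=V_l-V_{l-1}.$$

By Lemmas 12 and 13, a circuit of size $\operatorname{poly}(n,S)$ computes these vectors from $(q,\hat u)$. It contains $H$, $\xi$ and the given circuit, and does not depend on $D$. Its output on other sensor readings is arbitrary.

The Lipschitz bound on $V$ gives, for $0\le a\le M/2$,

$$w_l=O^*(h),\qquad\varsigma e_1+\sum_{a_0+lh^3\le a}w_l=V(a,q)+O^*(h).\tag{9}$$

The integral of $V$ from $a_0$ to $a$ is the average of $\Gamma$ over $[a-h^2,a]$ minus its average over $[a_0-h^2,a_0]$. Integrating (9) therefore yields

$$G(q)+\varsigma ae_1+\sum_lw_l\,\sigma(a-a_0-lh^3)=\Gamma(a,q)+O^*(h).\tag{10}$$

### B.5 The replay phase

For $t\le t_0$, the output at $x$ is $G(q(x))+O(\delta)$. By (4), (7) and $t_0\le6/n$, it is within $O(\varepsilon)$ of $g_t(x)$.

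After $t_0$, put $a=\varsigma s$. Follow the trajectory until the first of these events:

- the time reaches $T$;
- $a$ reaches $5\delta/2$ or the last knot;
- some sensor has moved by $\omega^{16}$ since $t_0$.

Until then, (5) remains valid, so $u$ is legible and $\hat u$ is constant. The clock has passed all ramps, so Lemmas 6 and 9 bound each sensor's speed by $\gamma$. Since $T\gamma<\omega^{16}$, the third event cannot occur.

By Lemma 9, (9) and (10), we have $F=\Gamma(a)+O^*(h)$ and $\varsigma\partial_sF=V(a)+O^*(h)$ for every $\gamma$-derivative. Since $V$ is an average of $\partial_a\Gamma$, Lemma 6 and item 4 of Lemma 13 give

$$\dot a=\langle y-\Gamma(a),V(a)\rangle_D+O^*(h)=\frac1{h^2}\int_{a-h^2}^av(a')\,da'+O^*(h).\tag{11}$$

For gradient descent, the right side is initially evaluated within $O^*(\tau)$ of $a$. This changes it by $O^*(\tau h^{-2})=O^*(h)$, so (11) holds as written.

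Both $v$ and $1/v$ are $O^*(1)$. Thus $\dot a$ is positive, and both $\dot a$ and $1/\dot a$ are $O^*(1)$. In particular, $a$ cannot return to $5\delta/2$.

Let $\Theta(a)=\int_{a_0}^a da'/v(a')$, so that $\Theta(a_j)=jh$. By (11),

$$\frac d{dt}\Theta(a(t))=1+O^*(h)$$

unless $a(t)$ lies in one of the intervals $[a_j,a_j+h^2]$. These intervals have total length $O^*(h)$. The trajectory therefore spends time $O^*(h)$ in them, and the derivative there is $O^*(1)$. Hence

$$\Theta(a(t))=t-t_0+O^*(h).$$

At the last knot $\Theta=T+1$, so that knot is not reached by time $T$. All the estimates thus hold on $[t_0,T]$.

If $a(t)\in[a_j,a_{j+1})$, then $|jh-t|\le7/n$ and $f_{\theta(t)}(x)=\Gamma(a_j,q(x))+O^*(h)$. Item 3 of Lemma 13 and (7) now give

$$|f_{\theta(t)}(x)-g_t(x)|=O(\sqrt N\varepsilon).$$

### B.6 Removing one neuron

It remains to obtain width $d$ when $d\ge k+4$. After the first digitization, the register $\tilde x_1$ is discarded, and $d-1$ registers suffice. So only this digitization must be implemented differently. Encoders of width $d$ also appear in Kim et al. (2024). We give a direct construction.

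The first digitization adds $\Phi(\tilde x_1)$ to $\tilde x_2$, where $\Phi$ is continuous and piecewise affine. Let its breakpoints be $0=b_0<\dots<b_R=1$, with slope $\kappa_i$ on $[b_{i-1},b_i]$. Starting from $(a,z)=(\tilde x_1,\tilde x_2)$, apply for $i=1,\dots,R$ the map

$$(a,z)\mapsto\big(\max\{a,b_i\},\ z+\kappa_ia-\kappa_i\max\{a,b_i\}\big).$$

This map needs only the two neurons $\sigma(a-b_i)$ and $\sigma(z+\kappa_ia+B)$. The other $d-2$ coordinates are carried along. At the end,

$$z=\tilde x_2-\int_{\tilde x_1}^1\Phi'=\tilde x_2+\Phi(\tilde x_1)-\Phi(1),$$

and we add the constant $\Phi(1)$. No load precedes these layers, so they do not affect the $\gamma$-derivatives. The proof of Lemma 6 applies unchanged. This completes the proof of Theorem 2. ∎

## C. Proof of Theorem 1

**Necessity.** The random variable $f^L_{\theta_L(0)}(x)$ does not depend on $D$, so neither does its limit. This is (C1).

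For $t'<t$, identity (2) gives $\|y-f_{\theta(t)}\|_D\le\|y-f_{\theta(t')}\|_D$. Passing to the limit at the finitely many training inputs gives (C2).

**Sufficiency.** For an integer $R\ge2$, take $T=R$, $\varepsilon=R^{-2}$ and $\mathcal X=[-R,R]^d$. Let $\mathcal D$ consist of the datasets with at most $R$ points, $1/R$-separated inputs in $\mathcal X$, and labels of norm at most $R$.

For each $N$ this family is compact, so $g$ is bounded and uniformly continuous on $\mathcal D\times[0,T]\times\mathcal X$. With $\lambda=1/n$ and $n$ large, any two triples sharing a description have values within $\varepsilon/2$. Assign to each description a rounded value of one triple that it describes. This finite table is a circuit satisfying the hypothesis of Theorem 2.

We obtain a network of width $\max\{d,k+4\}$ and some depth $L_R$, with error at most $KR^{-3/2}$ and failure probability at most $1/R$. We may assume that $L_R$ is strictly increasing. For $L_R\le L<L_{R+1}$, pad the program to depth $L$ and width $m$ before applying Lemma 6. Every fixed $(D,x,T)$ is covered for all large $R$, which proves convergence.

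**Lower bound on the width.** We use the standard obstructions to approximation (see Cai, 2023). Any rule $g_t^D=g_0$ that is constant in $D$ and $t$ satisfies (C1) and (C2). If it is a limit, Fubini's theorem gives networks of width $m$ converging to $g_0$ in measure on the unit ball.

If $m<d$, take $g_0(x)=|x|^2e_1$. Each network is constant along lines parallel to a vector in the kernel of its first weight matrix. On each such line, it is within $\varepsilon$ of $g_0$ only on a set of length $O(\sqrt\varepsilon)$. This contradicts convergence in measure.

If $m<k$, take $g_0(x)=(x_1,x_1^2,\dots,x_1^k)$, where $x_1$ is the first coordinate. Each network takes values in an affine hyperplane. Along a subsequence, the unit normals converge to some $v$. Then $v^\top g_0$ is constant almost everywhere, which is impossible. ∎

## D. Proof of Theorem 3

Only the input code changes. Filters supported at the center run a program separately at every pixel, with one channel per neuron.

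First rescale and shift each pixel as in B.1, and digitize it with $2n$ bits. For a legible image, this gives an integer $I\in[0,Q)$ at each pixel, where $Q=2^{2n}$. Starting from $Y=Z=0$, perform the first update below $d_0$ times, and then the second $d_0$ times:

$$Y_{a,b}\leftarrow I_{a,b}+QY_{a,b+1},\qquad Z_{a,b}\leftarrow Y_{a,b}+Q^{d_0}Z_{a+1,b}.$$

These quantities are nonnegative, so we carry them without the offset $B$. Zero padding then supplies the value $0$ outside the image. At the end, $Z_{1,1}$ is the concatenation of all pixel codes. Both arrays are nonincreasing along rows, and $Z$ is nonincreasing along columns, so $Z_{1,1}$ is the largest entry of $Z$.

Next apply $Z_{a,b}\leftarrow Z_{a,b}+\sigma(Z_{a,b-1}-Z_{a,b})$ a total of $d_0$ times. Do the same with the neighbor $(a-1,b)$. These updates take maxima, so every pixel now holds $q=Z_{1,1}$. This code has all the properties used in Appendix B. It takes $O(n+d_0)$ layers and at most five channels.

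Run steps 1–5 of B.1 at every pixel, using four registers and one further channel. Each load is a single shared bias. All pixels compute (3), and so does their average. A $\gamma$-derivative of this average is an average of derivatives covered by Lemma 9.

Lemma 6 holds with one scale per channel, by the same proof. In particular, it controls the motion of the off-center filter entries. Sections B.2–B.5 and the first two parts of Appendix C now apply without change. ∎

## E. Proofs of the corollaries

**Proof of Corollary 4.** In item 1, the vector field is locally Lipschitz in the weights and continuous in the data. The energy identity gives global existence and (C2). Continuous dependence for ODEs shows that the predictions form a learning rule.

In item 2, the training residual solves a linear ODE whose matrix is negative semidefinite and continuous in the data. In item 3, the loss is $e^{-2t}\mathcal L_D(0)$. All three rules satisfy (C1), so Theorem 1 applies. ∎

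**Proof of Corollary 5.** Take $n=b^2$, $T=1$, $\lambda=1/n$ and $\varepsilon=2/n$. Let $\mathcal X$ consist of the points of $[0,1)$ at distance more than $2^{-n}$ from $2^{-b}\mathbb Z$. A description of such a point determines its first $b$ digits.

Let $\mathcal D$ consist of the sets of $2b$ points of $\mathcal X$ that are $2^{-n}$-separated, are labeled by some $W_I$, and have digit vectors spanning $\mathbb F_2^b$. A union bound over nonzero linear functionals shows that a uniform sample fails to span with probability at most $2^{-b}$. The other conditions fail with probability $O(2^{-b})$.

On $\mathcal D$, Gaussian elimination finds $I$. The rule $g_t^D=tW_I$ therefore has a circuit of polynomial size, and it satisfies (C1) and (C2). By Theorem 2, after polynomially many steps the prediction at each $x\in\mathcal X$ is within $O(b^{-3/2})$ of $W_I(x)$, with probability at least $1-b^{-2}$. The expected classification error is at most $b^{-2}+O(2^{-b})\le1/b$.

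The lower bound is the piece-counting argument of Telgarsky (2016). Each hidden layer splits each existing affine piece into at most $m+1$ pieces. The predicted sign is therefore constant on each of at most $2(m+1)^\ell\le2^{b-2}$ intervals covering $[0,1)$. Hence it is constant on at least half of the $2^{b-1}$ dyadic intervals of length $2^{1-b}$. Since $b\in I$, the function $W_I$ takes each sign on half of every such interval. The error is at least $1/4$. ∎
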